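\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Limits of inverse reinforcement learning without a calibrated observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online inverse reinforcement learning under unknown disturbances can be performed with a calibrated observer, that is, a co-located agent with known dynamics. This paper studies whether co-located agents with unknown dynamics can take its place. Each agent has $n$ states, an unknown smooth drift, and a known input matrix and control penalty, and is observed in steady state under its own optimal feedback. The disturbances lie within $\delta$ of a common zero-mean signal with $\nu$ independent frequencies. For generic analytic agents under generic weak sums of sinusoids, the reward error does not vanish with $\delta$ if $2\nu\le n$ and the exosystem is known, or if $\nu<n$ and harmonics cannot be ruled out. If $2\nu>n$ or $\nu>n$, respectively, then $2\nu$ such agents, when fully actuated, recover the calibrated error $\Theta(\delta)$ on the visited states. In the remaining case, $\nu=n$ with unknown harmonics, every group with nondegenerate analytic steady states has error at least of order $\delta\log\log(1/\delta)$, and four linear-quadratic agents attain this order. For scalar agents under one sinusoid, the best order is $\delta\log(1/\delta)$.
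\end{abstract}

\section{Introduction}

An agent that behaves optimally reveals its reward (or cost) function through its motion, and inverse reinforcement learning (IRL) seeks to recover that function from measured states and inputs \cite{Kalman,Ng}. If an agent with unknown dynamics is pushed by an unknown disturbance, the two effects have to be told apart. Self, Abudia, and Kamalapurkar \cite{Self} do so with an observer that is co-located with the demonstrator, feels the same disturbance, and knows its own dynamics exactly. Such an observer is called \emph{calibrated} here. This paper asks whether calibration can be dropped, so that a remote learner watching several unfamiliar vehicles in the same wind could use them as disturbance sensors for one another.

Model-based online IRL is developed further in \cite{Self2}, and nonunique rewards are treated in \cite{Town}. Model uncertainty in linear IRL is studied in \cite{Nguyen}, and statistical lower bounds for IRL are given in \cite{Schlaginhaufen}. Identifiability of dynamics from one trajectory is studied for autonomous systems in \cite{Shumaylov} and for known inputs in \cite{Boulle}.

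The closest ideas come from outside IRL. Linear channels with a common unknown input are identified by comparing their outputs in \cite{Xu}. Sauer \cite{Sauer} reconstructs a shared driver of nonlinear systems by chaining their recurrences, and Gilpin \cite{Gilpin} extends this approach to noisy data and relates its accuracy to percolation. The same chains occur in approximation by sums of functions \cite{Diliberto,Marshall}. For two scalar responses they generate the circle map in John's study of the Dirichlet problem for the wave equation \cite{John}, whose attracting orbits are exploited in \cite{Dyatlov}. The chaining idea is taken from these works. The thresholds and the sharp error orders below appear to be new.

The main contribution is the following table of worst-case reward errors without calibration. Here $n$ is the state dimension, $\nu$ is the number of independent frequencies, and $\delta$ measures how far the disturbances may be from identical. With a calibrated observer, fully actuated agents have error $\Theta(\delta)$ in every row.
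\begin{center}
\begin{tabular}{lcc}
\hline
 & Known & Unknown\\
 & exosystem & harmonics\\
\hline
$\nu\le n/2$ & $\Omega(1)$ & $\Omega(1)$\\
$n/2<\nu<n$ & $\Theta(\delta)$ & $\Omega(1)$\\
$\nu=n$ & $\Theta(\delta)$ & $\Omega(\delta\log\log\frac1\delta)$\\
$\nu>n$ & $\Theta(\delta)$ & $\Theta(\delta)$\\
\hline
\end{tabular}
\end{center}
The table holds in steady state for groups that are typical in the sense of Definition \ref{def:typical}, which includes a weak disturbance. The lower bounds hold for every estimator and any number of agents. The upper bounds are for at least $2\nu$ fully actuated agents. The double logarithm needs neither a weak disturbance nor a typical group, only nondegenerate analytic steady states, and an example shows that it cannot be improved in that generality.

The drifts range over a smoothness class, so the lower bounds do not exclude an $O(\delta)$ error for one fixed set of features, with a constant that depends on the features. The upper bounds apply to any model that fits the complete record. No recursive update law is proposed.

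Sections \ref{sec:not} and \ref{sec:prob} fix the notation and the problem. Section \ref{sec:amb} describes the models that fit the data. Section \ref{sec:thr} proves the thresholds, and Section \ref{sec:crit} treats the critical case. An explicit example and conclusions follow in Sections \ref{sec:ex} and \ref{sec:con}.

\section{Notation}\label{sec:not}

Let $\jj=\sqrt{-1}$ and $\T=\R/2\pi\mathbb{Z}$. Points of $\T^\nu$ are called phases, and $\meas$ is the uniform probability measure on $\T^\nu$. The Euclidean norm is $|\cdot|$, the supremum norm on $\T^\nu$ is $\|\cdot\|$, and $\|h\|_{C^s}$ is the largest supremum over $\R^n$ of a derivative of $h$ of order at most $s$. The integer $s\ge1$ is arbitrary and fixed. Smooth means $C^\infty$, $\nabla$ denotes the Jacobian, and $[M;\xi]$ is the matrix $M$ with the row $\xi$ appended. The positive constants $c$ and $C$ may depend on the true agents, the disturbance, and $s$, but not on $\delta$ or on the scale $r$ used later. Asymptotic statements refer to $\delta\to0$.

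\section{Problem Formulation}\label{sec:prob}

Consider a group of $k\ge2$ agents
\begin{equation}
\dot x_i=f_i(x_i)+g_i(x_i)u_i+d_i,\qquad x_i\in\R^n,\label{eq:dyn}
\end{equation}
with running costs $Q_i(x_i)+u_i^TR_iu_i$. The learner knows the smooth matrix functions $g_i$ and the positive definite matrices $R_i$, but not $f_i$ or $Q_i$. The group is \emph{fully actuated} if every $g_i(x)$ is invertible.

\begin{defn}
A smooth pair $(f_i,Q_i)$ is \emph{regular} if $f_i(0)=0$, $Q_i$ is positive definite with a nonsingular Hessian at $0$, and a smooth, positive definite, radially unbounded function $V_i$ solves the Hamilton-Jacobi-Bellman equation
\begin{equation}
\nabla V_iF_i+Q_i+u_i^{*T}R_iu_i^*=0,\label{eq:hjb}
\end{equation}
where $u_i^*:=-\frac12R_i^{-1}g_i^T\nabla V_i^T$ and $F_i:=f_i+g_iu_i^*$.
\end{defn}

The feedback $u_i^*$ is then optimal among controls that steer the undisturbed agent to the origin. By \eqref{eq:hjb}, $\nabla V_i(x)\ne0$ for $x\ne0$. If $g_i$ is invertible, eliminating $\nabla V_i$ gives
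\begin{equation}
Q_i=2u_i^{*T}R_ig_i^{-1}f_i+u_i^{*T}R_iu_i^*.\label{eq:Q}
\end{equation}
The examples use \emph{integrators with gain} $\Lambda$, where $\Lambda$ is a positive diagonal matrix. These are the linear-quadratic agents with $f=0$, $g=R=\mathrm{I}$, and $Q=x^T\Lambda^2x$, for which $V=x^T\Lambda x$ and $F=-\Lambda x$.

Let $\omega\in\R^\nu$ have positive, rationally independent entries. Let $\mathcal{D}_\infty$ be the space of zero-mean trigonometric polynomials $\T^\nu\to\R^n$, and let $\mathcal{D}_1$ be the subspace of functions $\sum_{l=1}^\nu\re(a_le^{\jj\varphi_l})$ with $a_l\in\mathbb{C}^n$. For $D\in\mathcal{D}_\infty$, the signal $D(\omega t)$ is the output of a linear exosystem, as in \cite{Self}. The class $\mathcal{D}_1$ corresponds to a known exosystem matrix of order $2\nu$, while $\mathcal{D}_\infty$ allows unknown harmonics. Let $\mathcal{D}$ denote either class.

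\begin{assumption}
Every pair $(f_i,Q_i)$ is regular and $u_i=u_i^*(x_i)$. In particular, no agent injects a probing signal.
\end{assumption}

\begin{assumption}\label{as:ss}
There are a nonzero $D\in\mathcal{D}$ and smooth maps $X_i:\T^\nu\to\R^n$ such that $d_i(t)=D(\omega t)$ and $x_i(t)=X_i(\omega t)$. The learner knows $\omega$ and $\mathcal{D}$, and measures all $x_i(t)$ and $u_i(t)$, $t\ge0$, exactly.
\end{assumption}

When transients decay, steady-state data are what remains in a history stack that is purged indefinitely, as in \cite{Self}. Let $\mathcal{X}_i:=X_i(\T^\nu)$ be the closure of the set of visited states. No $X_i$ is constant, since $D$ is not constant. The learner trusts the equality of the disturbances only up to a tolerance $\delta$.

\begin{defn}
A \emph{$\delta$-explanation} consists of regular pairs $(f_i',Q_i')$, a function $D'\in\mathcal{D}$, and continuous disturbances $d_i'$ with
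\[
\|f_i'-f_i\|_{C^s}\le1,\qquad \sup_{t\ge0}|d_i'(t)-D'(\omega t)|\le\delta,
\]
such that the new agents, under their own optimal feedbacks, generate the measured states and inputs. The \emph{reward error} is
\[
\E(\delta):=\sup\ \max_i\ \max_{x\in\mathcal{X}_i}|Q_i'(x)-Q_i(x)|,
\]
where the supremum is over all $\delta$-explanations. It is written $\E_1$ for $\mathcal{D}=\mathcal{D}_1$ and $\E_\infty$ for $\mathcal{D}=\mathcal{D}_\infty$.
\end{defn}

All explanations, including the true one, produce the same data. Hence every estimator has worst-case error at least $\E(\delta)/2$ over them. Conversely, suppose that the learner has nominal drifts within $1/2$ of the true ones in $C^s$. Then any regular model within $1/2$ of the nominal drifts that fits the data to tolerance $\delta$ has error at most $\E(\delta)$.

\section{Model Ambiguity}\label{sec:amb}

The following lemma reduces the IRL problem to a question about the maps $X_i$.

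\begin{lem}\label{lem:red}
(a) For every $\delta$-explanation, $h_i:=f_i'-f_i$ and $P:=D-D'\in\mathcal{D}$ satisfy
\begin{equation}
\|h_i\circ X_i-P\|\le\delta,\qquad i=1,\dots,k.\label{eq:amb}
\end{equation}
If the group is fully actuated, then $|Q_i'-Q_i|\le C(\|P\|+\delta)$ on $\mathcal{X}_i$.

(b) There is $\varepsilon_0>0$ with the following property. Let each $h_i$ be smooth and supported within distance $1$ of $\mathcal{X}_i$, with $h_i(0)=0$ and $\|h_i\|_{C^s}\le\varepsilon_0$. If \eqref{eq:amb} holds for some $P\in\mathcal{D}$, then $f_i'=f_i+h_i$ and $Q_i'=Q_i-\nabla V_ih_i$ belong to a $\delta$-explanation.
\end{lem}

\begin{proof}
(a) Subtracting the two versions of \eqref{eq:dyn} gives $h_i(x_i(t))=D(\omega t)-d_i'(t)$. The phases $\omega t$ are dense, so \eqref{eq:amb} follows. The two optimal feedbacks agree on $\mathcal{X}_i$, so \eqref{eq:Q} gives $|Q_i'-Q_i|\le C|h_i|$ there.

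(b) Within distance $1$ of $\mathcal{X}_i$, the bounds $Q_i\ge c|x|^2$, $|\nabla V_i|\le C|x|$, and $|h_i|\le C\varepsilon_0|x|$ hold. Thus $Q_i'\ge Q_i/2$ for small $\varepsilon_0\le1$. The same $V_i$ solves \eqref{eq:hjb} for the new pair, which is therefore regular and has the same feedback. The disturbances $d_i'(t):=D(\omega t)-h_i(x_i(t))$ reproduce the data and are within $\delta$ of $(D-P)(\omega t)$.
\end{proof}

\begin{remark}\label{rem:cal}
If Agent 1 is calibrated, then $h_1=0$ and $\|P\|\le\delta$, so a fully actuated group has error $O(\delta)$. With or without calibration, the error is at least $c\delta$. To see this, take $P=0$ and $h_i=0$ for $i\ne2$, and let $h_2$ be a bump of height $\delta$ in the direction of $\nabla V_2^T$ at a nonzero point of $\mathcal{X}_2$.
\end{remark}

Call a pair of phases $(\varphi,\psi)$ a \emph{link} if $X_i(\varphi)=X_i(\psi)$ for some $i$. By \eqref{eq:amb}, every link satisfies
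\begin{equation}
|P(\varphi)-P(\psi)|\le2\delta.\label{eq:link}
\end{equation}

\begin{lem}\label{lem:chain}
Let the group be fully actuated. If every phase is joined by a chain of at most $L$ links to a phase within distance $\delta$ of a fixed $\varphi^*$, then $\E_\infty(\delta)\le C(L+1)\delta$.
\end{lem}

\begin{proof}
The function $h_1\circ X_1$ has Lipschitz constant at most $C$. Hence \eqref{eq:amb} and \eqref{eq:link} give $\|P-P(\varphi^*)\|\le(2L+2+C)\delta$. Since $P$ has zero mean, $|P(\varphi^*)|$ obeys the same bound. Apply Lemma \ref{lem:red}(a).
\end{proof}

\begin{remark}
The upper bounds in this paper constrain $P$ only through \eqref{eq:amb}, so they tolerate an actual mismatch. Suppose that the true $d_i$ are only within $\delta$ of $D(\omega t)$, and that $x_i(t)$ is ultimately within $C\delta$ of $X_i(\omega t)$. For linear closed loops and $\delta>0$, the latter holds from any initial state. Since the $h_i$ are Lipschitz, \eqref{eq:amb} then holds with $C\delta$ in place of $\delta$, and the same error orders hold along the measured trajectories.
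\end{remark}

\section{Frequency Thresholds}\label{sec:thr}

\subsection{Weak Disturbances}

Let $F_i$ be analytic near $0$, let $A_i:=\nabla F_i(0)$ be Hurwitz, and let $D=\rho\sum_l\re(a_le^{\jj\varphi_l})$ with $\rho>0$. Set $z(\varphi):=(e^{\jj\varphi_l})_l\in\mathbb{C}^\nu\cong\R^{2\nu}$. For a Hurwitz matrix $A$, define
\[
\Pi_Az:=\sum_l\re\big[(\jj\omega_l\mathrm{I}-A)^{-1}a_lz_l\big],\qquad Y_A:=\Pi_A\circ z.
\]

\begin{lem}\label{lem:weak}
For small $\rho$ there are analytic steady states $X_i$, and $X_i/\rho\to Y_{A_i}$ in $C^1$ as $\rho\to0$.
\end{lem}

\begin{proof}
Write $F_i(x)=A_ix+N(x)$, where $N(x)=O(|x|^2)$. A steady state is given by a fixed point of
\[
X\mapsto\int_0^\infty e^{A_it}\,(D+N\circ X)(\cdot-\omega t)\,\mathrm{d}t.
\]
Consider the Banach space of bounded periodic holomorphic functions on $|\mathrm{Im}\,\varphi|<1$ that are real for real $\varphi$. For small $\rho$, the map is a contraction of a ball of radius $C\rho$ in this space. Its fixed point is $\rho Y_{A_i}+O(\rho^2)$, and Cauchy's estimates give convergence in $C^1$.
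\end{proof}

\begin{defn}\label{def:typical}
Fix $n$, $k$, and $\omega$. A statement holds for \emph{typical} groups if the following is true for Lebesgue almost every choice of Hurwitz matrices $A_1,\dots,A_k$ and vectors $a_1,\dots,a_\nu$. For all regular agents whose closed loops are analytic near $0$ and have these linearizations, the statement holds for the steady states of Lemma \ref{lem:weak} whenever $\rho$ is small enough.
\end{defn}

Every Hurwitz $A$ occurs. If $A^TS+SA=-\mathrm{I}$, take $g=R=\mathrm{I}$, $V=\varepsilon x^TSx$, $f=(A+\varepsilon S)x$, and $Q=\varepsilon|x|^2-\varepsilon^2|Sx|^2$ with $\varepsilon$ small. The exceptional sets below are semialgebraic, so by Fubini's theorem either the $A_i$ or the $a_l$ may be held fixed. For fixed $A$,
\begin{equation}
Y_A(\varphi)=\sum_l\re(b_le^{\jj\varphi_l}),\label{eq:b}
\end{equation}
where $(b_l)_l$ is an invertible linear function of $(a_l)_l$.

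A family of matrices with $n$ rows is called \emph{spanning} if the kernels of its surjective members span their common domain. Equivalently, for every unit row vector $\xi$, some member $M$ satisfies $\operatorname{rank}[M;\xi]=n+1$. By compactness, spanning is preserved under small perturbations.

\begin{lem}\label{lem:gen}
Let all $a_l$ be nonzero. Let $M_A$ denote either $\Pi_A$, with $2\nu>n$, or $\nabla Y_A(\varphi)$, with $\nu>n$.

(a) For fixed $\varphi$ and $\xi\ne0$, the Hurwitz matrices $A$ with $\operatorname{rank}[M_A;\xi]\le n$ lie in a proper algebraic set.

(b) If $k\ge2\nu$, then for almost all $(A_1,\dots,A_k)$ the family $M_{A_1},\dots,M_{A_k}$ is spanning at every $\varphi$.
\end{lem}

\begin{proof}
(a) In the first case, change to the complex coordinates $z_l,\bar z_l$, which preserves rank. In both cases, $M_A$ then has more than $n$ columns. Each column is a sum of one or two terms $(\mu\mathrm{I}-A)^{-1}y$ with $y\ne0$, and no pole $\mu\in\{\pm\jj\omega_l\}$ occurs in two terms.

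Select a column at which $\xi$ has an entry $\xi_0\ne0$, and $n$ other columns, numbered $1,\dots,n$. From column $m$ select a term $(\mu_m\mathrm{I}-A)^{-1}y_m$. Choose an invertible $S$ with $(S^{-1}y_m)_m\ne0$ for all $m$, and evaluate the selected minor of $[M_A;\xi]$ at the complex matrix
\[
A=S\operatorname{diag}(\mu_1-\varepsilon,\dots,\mu_n-\varepsilon)S^{-1}.
\]
As $\varepsilon\to0$, column $m$ multiplied by $\varepsilon$ tends to $[(S^{-1}y_m)_mSe_m;0]$, where $e_m$ is the $m$th unit vector. The remaining column has a finite limit. Hence $\varepsilon^n$ times the minor tends to $\pm\xi_0\det S\prod_m(S^{-1}y_m)_m\ne0$. The minor is thus a nonzero rational function of $A$, and its numerator cannot vanish on all real matrices.

(b) The argument is a dimension count of the kind used in \cite{Sontag}. The parameter, which is the unit vector $\xi$ in the first case and $(\varphi,\xi)$ in the second, ranges over a semialgebraic set of dimension $2\nu-1$. For each value, by (a), the tuples for which all $k$ ranks are at most $n$ form a set of dimension at most $k(n^2-1)$. The union of this semialgebraic family has dimension at most $kn^2-k+2\nu-1<kn^2$.
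\end{proof}

\subsection{Analysis for a Known Exosystem}

The first threshold compares the order of the exosystem with the state dimension.

\begin{thm}\label{thm:known}
The following hold for typical groups.

(a) If $2\nu\le n$, then $\E_1(0)>0$ for every $k$.

(b) If $2\nu>n$, $k\ge2\nu$, and the group is fully actuated, then $\E_1(\delta)=\Theta(\delta)$.
\end{thm}

\begin{proof}
(a) For almost all $b$ in \eqref{eq:b}, the real and imaginary parts of the $b_l$ are linearly independent. Each $Y_{A_i}$ is then an embedding that misses the origin, and by Lemma \ref{lem:weak}, so is $X_i$. Hence $D=H_i\circ X_i$ for a smooth $H_i$ that is supported near $\mathcal{X}_i$ and away from $0$. For small $\varepsilon>0$, Lemma \ref{lem:red}(b) applies with $h_i=\varepsilon H_i$, $P=\varepsilon D$, and $\delta=0$.

At $X_1(\varphi)$, the penalty $Q_1$ changes by $-\varepsilon\nabla V_1(X_1(\varphi))D(\varphi)$. The time derivative of $V_1(x_1(t))$ has zero mean. By \eqref{eq:hjb}, the mean of $\nabla V_1(X_1)D$ therefore equals the mean running cost, which is positive. The change is thus nonzero.

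(b) Apply Lemma \ref{lem:gen}(a) with $\xi z=\re z_l$ for each $l$. For almost all $A_i$, the map $\Pi_{A_i}$ is surjective and its kernel lies in none of the subspaces $\{z_l=0\}$. Vectors with no zero complex component are then dense in the kernel. By Lemma \ref{lem:gen}(b) and rescaling, $\R^{2\nu}$ has a basis of vectors $y$, each in some $\ker\Pi_{A_i}$, with $0<|y_l|<2$ for all $l$.

Each such $y$ equals $z(\varphi)-z(\psi)$ for phases with $\varphi_l-\psi_l\notin\pi\mathbb{Z}$ for all $l$. At this pair, the map $(\varphi,\psi)\mapsto z(\varphi)-z(\psi)$ has an invertible Jacobian. Hence $Y_{A_i}(\varphi)-Y_{A_i}(\psi)$ has a zero there with a surjective Jacobian. By Lemma \ref{lem:weak} and the implicit function theorem, $X_i(\varphi)-X_i(\psi)$ has a zero nearby.

For small $\rho$, there are therefore $2\nu$ links whose differences $z(\varphi)-z(\psi)$ form a basis. Every $P\in\mathcal{D}_1$ is a linear function of $z$, so \eqref{eq:link} gives $\|P\|\le C\delta$. Lemma \ref{lem:red}(a) and Remark \ref{rem:cal} complete the proof.
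\end{proof}

The alternative disturbance in (a) is $(1-\varepsilon)D$, so knowing the output matrix of the exosystem as well does not help.

\subsection{Analysis for Unknown Harmonics}

\begin{lem}\label{lem:span}
Consider finitely many smooth maps $\T^\nu\to\R^n$ whose Jacobians are spanning at every phase. There is $L$ such that any two phases are joined by at most $L$ steps, each of which preserves the value of one of the maps.
\end{lem}

\begin{proof}
At a phase $\varphi$, choose a basis of $\R^\nu$ from the kernels of the surjective Jacobians. Each basis vector extends to a smooth local vector field tangent to the level sets of the corresponding map. Follow these $\nu$ fields in turn for times $t_1,\dots,t_\nu$. By the inverse function theorem, the endpoints fill a neighborhood of $\varphi$. Finitely many such neighborhoods cover the connected space $\T^\nu$.
\end{proof}

Unknown harmonics double the threshold.

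\begin{thm}\label{thm:unknown}
The following hold for typical groups.

(a) If $\nu<n$, then $\inf_{\delta>0}\E_\infty(\delta)>0$ for every $k$.

(b) If $\nu>n$, $k\ge2\nu$, and the group is fully actuated, then $\E_\infty(\delta)=\Theta(\delta)$.
\end{thm}

\begin{proof}
(a) For fixed $\varphi\ne0$, the equation $Y_A(\varphi)=Y_A(0)$ imposes $n$ independent linear conditions on $b$ in \eqref{eq:b}. Since $\nu<n$, almost every $b$ satisfies it for no $\varphi\ne0$. For almost every $b$, it is also true that $Y_A(0)\ne0$ and that the columns $-\mathrm{Im}\,b_l$ of $\nabla Y_A(0)$ are independent. Hence $|Y_A(\varphi)-Y_A(0)|\ge c\operatorname{dist}(\varphi,0)$. By Lemma \ref{lem:weak}, each $X_i$ satisfies an inequality of the same form, and $X_i(0)\ne0$.

It follows that $X_i$ is an immersion near $0$, and that only phases near $0$ are mapped near $X_i(0)$. Thus there are a small neighborhood $U_i$ of $X_i(0)$, not containing the origin, and a smooth $\Psi_i:U_i\to\T^\nu$ with $\Psi_i(X_i(\varphi))=\varphi$ whenever $X_i(\varphi)\in U_i$. Let $\chi_i$ be a smooth cutoff supported in $U_i$ and equal to $1$ near $X_i(0)$.

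Choose a smooth $H:\T^\nu\to\R^n$ with zero mean and $H(0)=\nabla V_1(X_1(0))^T$, supported where all $\chi_i\circ X_i$ equal $1$. Then $h_i:=\varepsilon\chi_i\cdot(H\circ\Psi_i)$ satisfies $h_i\circ X_i=\varepsilon H$ for all $i$. Fix $\varepsilon>0$ with $\|h_i\|_{C^s}\le\varepsilon_0$. For every $\delta>0$, some Fej\'er mean $P\in\mathcal{D}_\infty$ of $\varepsilon H$ satisfies \eqref{eq:amb}. Lemma \ref{lem:red}(b) gives $\E_\infty(\delta)\ge\varepsilon|\nabla V_1(X_1(0))|^2>0$.

(b) By Lemmas \ref{lem:weak} and \ref{lem:gen}(b) and compactness of $\T^\nu$, the Jacobians $\nabla X_i$ are spanning at every phase for small $\rho$. Apply Lemmas \ref{lem:span} and \ref{lem:chain} and Remark \ref{rem:cal}.
\end{proof}

Two agents, as in \cite{Self}, can already be enough.

\begin{prop}
Let $\nu>n$ and $D=\sum_la_l\cos\varphi_l$, where the $a_l\in\R^n$ span $\R^n$ and sum to zero. For every $\lambda_1>0$ and all but countably many $\lambda_2>0$, the two integrators with gains $\lambda_1\mathrm{I}$ and $\lambda_2\mathrm{I}$ have $\E_\infty(\delta)=\Theta(\delta)$.
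\end{prop}

\begin{proof}
The steady states are
\[
X_i=\sum_l\frac{a_l\cos(\varphi_l-\theta_{il})}{(\lambda_i^2+\omega_l^2)^{1/2}},\qquad\theta_{il}:=\arctan\frac{\omega_l}{\lambda_i}.
\]
Choose $\lambda_2$ so that every $(\theta_{1l}-\theta_{2l})/\pi$ is irrational. Each reflection $\varphi_l\mapsto2\theta_{il}-\varphi_l$ gives a link. Hence translation by any $\gamma$ in the dense subgroup $\Gamma:=\prod_l2(\theta_{1l}-\theta_{2l})\mathbb{Z}$ of $\T^\nu$ is realized by a chain whose length depends only on $\gamma$.

If no $\sin(\psi_l-\theta_{1l})$ vanishes, then $\nabla X_1(\psi)$ is surjective, and its kernel contains the vector with entries $(\lambda_1^2+\omega_l^2)^{1/2}/\sin(\psi_l-\theta_{1l})$. These entries are linearly independent continuous functions of $\psi$, so the vectors span $\R^\nu$ as $\psi$ ranges over any dense set. By compactness, finitely many maps $X_1(\cdot+\gamma)$, $\gamma\in\Gamma$, satisfy Lemma \ref{lem:span}. A step that preserves one of them is a chain of boundedly many links. Apply Lemma \ref{lem:chain} and Remark \ref{rem:cal}.
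\end{proof}

\section{The Critical Case}\label{sec:crit}

Theorem \ref{thm:unknown} leaves the case $\nu=n$. The disturbance need not be weak in this section.

\subsection{Lower Bound}

For $r\in(0,1)$ and $B\subset\T^\nu$, let $\mathcal{N}(B)$ be the set of phases $\psi$ such that $|X_i(\psi)-X_i(\varphi)|\le r$ for some $i$ and some $\varphi\in B$. Let $Z$ be the set of phases at which some $|X_i|$ is at most $r$. The following lemma builds a model error that grows by a fraction of $\delta$ with each application of $\mathcal{N}$.

\begin{lem}\label{lem:ladder}
Let $L=L(r)\le\log(1/r)$ be integers that tend to infinity as $r\to0$. Suppose that, for small $r$, the sets $\mathcal{N}^L(Z)$ and $\mathcal{N}^L(\{\varphi\})$, $\varphi\in\T^\nu$, have measure at most $1/L$. Then $\E_\infty(\delta)\ge c\,\delta L(\delta^{1/(s+1)})$ for small $\delta$.
\end{lem}

\begin{proof}
Let $r=\delta^{1/(s+1)}$. Since $X_1$ is not constant, $|\nabla V_1\circ X_1|\ge c$ on a fixed nonempty open set. For small $r$, this set contains a phase $\varphi^0\notin\mathcal{N}^L(Z)$. Let $v$ be the unit vector along $\nabla V_1(X_1(\varphi^0))^T$, and let $B_q:=\mathcal{N}^q(\{\varphi^0\})$.

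Mollify the indicator of the $r/2$-neighborhood of $X_i(B_q)$ at scale $r/4$. The result $\chi_{iq}:\R^n\to[0,1]$ equals $1$ on $X_i(B_q)$, vanishes at distance greater than $3r/4$ from that set, and satisfies $\|\chi_{iq}\|_{C^s}\le Cr^{-s}$. Define
\[
h_i:=\frac{\delta}{3}\,v\sum_{q=0}^{L-1}\chi_{iq}.
\]
Then $\|h_i\|_{C^s}\le CLr\le\varepsilon_0$ for small $r$. If $\chi_{iq}(0)\ne0$, then $B_q$ meets $Z$. The relation that defines $\mathcal{N}$ is symmetric and reflexive, so this would give $\varphi^0\in\mathcal{N}^L(Z)$. Hence $h_i(0)=0$.

The inequalities $1_{B_q}\le\chi_{iq}\circ X_i\le1_{B_{q+1}}$ hold for every $i$. After summation over $q$, the upper and lower bounds differ by $1_{B_L}-1_{B_0}\le1$. Therefore $\|h_i\circ X_i-h_1\circ X_1\|\le\delta/3$. The mean $\bar h$ of $h_1\circ X_1$ satisfies $|\bar h|\le(\delta/3)L\meas B_L\le\delta/3$. Choose $P\in\mathcal{D}_\infty$ within $\delta/3$ of $h_1\circ X_1-\bar h$. Then \eqref{eq:amb} holds, and Lemma \ref{lem:red}(b) changes $Q_1(X_1(\varphi^0))$ by at least $cL\delta/3$.
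\end{proof}

\begin{thm}\label{thm:loglog}
Suppose that each $X_i$ is analytic and that each $\nabla X_i$ has rank $\nu$ at some phase. Then, for any number of agents and all small $\delta$,
\[
\E_\infty(\delta)\ge c\,\delta\log\log(1/\delta).
\]
The hypotheses hold for typical groups with $\nu=n$.
\end{thm}

\begin{proof}
Let $M(B)$ be $r^\nu$ times the least number of balls of radius $r$ that cover $B$, so that $\meas B\le CM(B)$. Fix $C_0\ge1+\max_i\operatorname{Lip}X_i$. The main step is to find $\alpha\in(0,1)$ such that, whenever $Y\subset\R^n$ is covered by $m\ge1$ balls of radius $C_0r$,
\begin{equation}
M(X_i^{-1}(Y))\le C(mr^\nu)^\alpha.\label{eq:cover}
\end{equation}

Let $\sigma(\varphi)$ be the smallest singular value of $\nabla X_i(\varphi)$. The analytic function $J:=\det(\nabla X_i^T\nabla X_i)$ is not identically zero, and $0\le J\le C\sigma^2$. By Weierstrass preparation, in suitable local coordinates $J$ is a nonvanishing function times a monic polynomial in one variable. The set on which a monic polynomial of degree $p\ge1$ has modulus at most $t$ has length at most $2pt^{1/p}$. Fubini's theorem and compactness therefore give $\beta>0$, common to all $i$, such that $\meas\{\sigma\le\eta\}\le C\eta^\beta$ for all $\eta>0$.

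Let $r\le\eta\le1$. Since $\sigma$ is Lipschitz, the disjoint balls of radius $r/2$ about a maximal $r$-separated subset of $\{\sigma\le\eta\}$ lie in $\{\sigma\le C\eta\}$. Hence $M(\{\sigma\le\eta\})\le C\eta^\beta$.

Cover $\{\sigma>\eta\}$ by $C\eta^{-\nu}$ balls of radius $c\eta$ centered in it. For small $c$, the Jacobian stays within $\eta/2$ of its central value on each ball, so that $|X_i(\varphi)-X_i(\psi)|\ge\frac\eta2|\varphi-\psi|$ there. Inside one such ball, the preimage of a ball of radius $C_0r$ has diameter at most $4C_0r/\eta$, and is covered by $C\eta^{-\nu}$ balls of radius $r$. Consequently,
\[
M(X_i^{-1}(Y))\le C\eta^\beta+C\eta^{-2\nu}mr^\nu.
\]
If $mr^\nu\le1$, then $\eta=(mr^\nu)^{1/(2\nu+\beta)}$ lies in $[r,1]$ and gives \eqref{eq:cover} with $\alpha=\beta/(2\nu+\beta)$. Otherwise \eqref{eq:cover} follows from $M(\T^\nu)\le C$.

If $B$ is covered by $m$ balls of radius $r$, then the $r$-neighborhood of $X_i(B)$ is covered by $m$ balls of radius $C_0r$. Thus \eqref{eq:cover} gives $M(\mathcal{N}(B))\le C_1M(B)^\alpha$ and $M(Z)\le C_1r^{\nu\alpha}$ for some $C_1\ge1$. By iteration, the sets in Lemma \ref{lem:ladder} have measure at most $CC_1^{1/(1-\alpha)}r^{\nu\alpha^{L+1}}$. For
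\[
L=\left\lfloor\frac{\log\log(1/r)}{2\log(1/\alpha)}\right\rfloor,
\]
this is at most $C\exp(-\nu\alpha\sqrt{\log(1/r)})$, which is less than $1/L$ for small $r$. Lemma \ref{lem:ladder} yields the bound.

Finally, if $\nu=n$, then $\nabla Y_A(0)$ is invertible for almost all $b$ in \eqref{eq:b}, and Lemma \ref{lem:weak} gives the hypotheses.
\end{proof}

\subsection{A Group That Attains the Bound}

In the rest of this section, primes denote derivatives. Call a smooth $p:\T\to\R$ \emph{unimodal} if it has exactly two critical points, both nondegenerate. By the Morse lemma, $p=c_0+c_1\cos\kappa$ for constants $c_0$, $c_1$ and a diffeomorphism $\kappa$ of $\T$. The map $\iota_p:=\kappa^{-1}\circ(-\kappa)$ is a smooth orientation-reversing involution. It preserves $p$ and fixes exactly the critical points. Unimodality is open in $C^2$, and the formula $\kappa=\pm\arccos((p-c_0)/c_1)$ shows that $\iota_p$ depends continuously, in the uniform norm, on $p\in C^2$.

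In the following construction, two fast agents supply chains that converge quadratically near one phase. Two slow agents carry every other phase into that region.

\begin{thm}\label{thm:sharp}
For every $n$, with $\nu=n$, and every $\omega$, there are $D\in\mathcal{D}_\infty$ and four integrators for which
\[
\E_\infty(\delta)=\Theta\big(\delta\log\log(1/\delta)\big).
\]
\end{thm}

\begin{proof}
Let $\Delta$ be a nonzero scalar trigonometric polynomial with zero mean. For $\lambda_i>0$, let $p_i$ be the periodic solution of $p_i'+\lambda_ip_i=\Delta$. Take $D(\varphi)=(\omega_l\Delta(\varphi_l))_l$ and the gains $\lambda_i\operatorname{diag}(\omega)$, $i=1,\dots,4$. Then $X_i(\varphi)=(p_i(\varphi_l))_l$, and Theorem \ref{thm:loglog} gives the lower bound.

Links can be applied to one coordinate at a time. By Lemma \ref{lem:chain}, it suffices to choose $\Delta$ and the $\lambda_i$ so that $O(\log\log(1/\delta))$ links of $p_1,\dots,p_4$ bring every point of $\T$ within $\delta/n$ of one fixed point.

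\emph{Step 1: the fast agents.} For $\tau\in(0,\pi/2)$ and $\gamma:=\cos\tau$, define the zero-mean function
\[
w(\varphi):=(\cos\varphi-\gamma)(\sin\varphi+\cos\varphi-\gamma)-\gamma^2-\tfrac12.
\]
Direct computation gives $w(\tau)=w(-\tau)$ and
\begin{align*}
w'(\pm\tau)&=-\sin^2\tau,\\
w''(\pm\tau)&=2\sin^2\tau\mp3\sin\tau\cos\tau.
\end{align*}
Set $\lambda_4:=2+3\cot\tau$, $\lambda_3:=2\lambda_4$, and
\[
\Delta:=w''+(\lambda_3+\lambda_4)w'+\lambda_3\lambda_4w.
\]
Then $p_3=w'+\lambda_4w$ and $p_4=w'+\lambda_3w$. Each takes equal values at $\tau$ and $-\tau$, and
\begin{gather*}
p_3'(-\tau)=0,\qquad p_3'(\tau)=-6\sin\tau\cos\tau\ne0,\\
p_4'(-\tau)=-\lambda_4\sin^2\tau\ne0.
\end{gather*}
For $\varphi$ near $-\tau$, solve $p_3(\psi)=p_3(\varphi)$ for $\psi$ near $\tau$, and then solve $p_4(K(\varphi))=p_4(\psi)$ for $K(\varphi)$ near $-\tau$. By the implicit function theorem, $K$ is smooth, $K(-\tau)=-\tau$, and $K'(-\tau)=0$. Hence $|K(\varphi)+\tau|\le C_2|\varphi+\tau|^2$ on an open interval $I$ centered at $-\tau$ of radius at most $1/(2C_2)$. For $\varphi\in I$, induction gives
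\begin{equation}
|K^q(\varphi)+\tau|\le C_2^{-1}2^{-2^q}.\label{eq:quad}
\end{equation}
Each application of $K$ consists of two links.

\emph{Step 2: the choice of $\tau$.} As $\tau\to0$, the function $\Delta/(\lambda_3\lambda_4)$ converges in $C^1$ to the function $w_0$ obtained by setting $\gamma=1$ in $w$. It satisfies $w_0(0)=-3/2$ and
\[
w_0'=(1-\cos\varphi)(2\sin\varphi-2\cos\varphi-1).
\]
The second factor has exactly two zeros, both simple, so $w_0$ is strictly monotone on two complementary arcs. Since $w_0$ has zero mean, it has exactly two zeros. They lie neither at the extrema nor at $0$, and are therefore simple. Fix $\tau$ so small that $\Delta$ also has exactly two zeros, both simple.

\emph{Step 3: the slow agents.} Let $W_1$ be the zero-mean primitive of $\Delta$, and let $W_2$ be the zero-mean primitive of $W_1$. By Step 2, $W_1$ is unimodal. It therefore has exactly two zeros, both simple, so $W_2$ is unimodal as well. Take $\lambda_1=\lambda$ and $\lambda_2=2\lambda$, and let $y$ be the periodic solution of $y''+3\lambda y'+2\lambda^2y=\Delta$. Then
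\begin{equation}
p_1=y'+2\lambda y,\qquad p_2=y'+\lambda y.\label{eq:p12}
\end{equation}
As $\lambda\to0$, the finite Fourier series show that $y\to W_2$ and $p_1,p_2\to W_1$ in $C^2$. For small $\lambda$, all three functions are thus unimodal, and $G:=\iota_{p_1}\circ\iota_{p_2}$ tends uniformly to the identity.

The map $G$ has no fixed point. Indeed, $(y,y')$ is an immersion, since the critical points of $y$ are nondegenerate. It is injective, since $y'$ has opposite signs at distinct points where $y$ takes the same value. By \eqref{eq:p12}, $(p_1,p_2)$ is an injective immersion too. A fixed point $\varphi$ of $G$ would satisfy $\iota_{p_1}(\varphi)=\iota_{p_2}(\varphi)=:\psi$. Injectivity forces $\psi=\varphi$, and then $p_1'(\varphi)=p_2'(\varphi)=0$, a contradiction.

Fix $\lambda$ so small that $G$ moves each point by less than the length of $I$. The displacement is continuous and nonzero, so it has constant sign and is bounded away from zero. Every orbit of $G$ therefore enters $I$ within a bounded number of steps, each consisting of two links. By \eqref{eq:quad}, another $O(\log\log(1/\delta))$ links bring it within $\delta/n$ of $-\tau$.
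\end{proof}

\subsection{One Sinusoid}

The disturbance in Theorem \ref{thm:sharp} contains second harmonics. For scalar agents under a pure sinusoid, the best possible loss is a single logarithm.

\begin{thm}\label{thm:log}
Let $n=\nu=1$ and $D=a\cos\varphi$ with $a>0$.

(a) Every group has $\E_\infty(\delta)\ge c\,\delta\log(1/\delta)$ for small $\delta$.

(b) Let the group be fully actuated. Let Agents 1 and 2 be integrators with gains $\lambda_i$ whose lags $\arctan(\omega/\lambda_i)$ differ by an irrational multiple of $\pi$, and let $F_3$ not be affine on $\mathcal{X}_3$. Then $\E_\infty(\delta)=\Theta(\delta\log(1/\delta))$.
\end{thm}

\begin{proof}
(a) Each steady state satisfies
\begin{equation}
\omega X_i'=F_i(X_i)+a\cos\varphi.\label{eq:scalar}
\end{equation}
With $E(\varphi):=\exp(-\omega^{-1}\int_0^\varphi F_i'(X_i))$, differentiation gives $(EX_i')'=-(a/\omega)E\sin\varphi$. Thus $EX_i'$ increases strictly on $[-\pi,0]$ and decreases strictly on $[0,\pi]$. Since $X_i'$ is periodic and takes both signs, $X_i'(0)>0>X_i'(\pm\pi)$. Hence $X_i'$ has exactly two zeros, both simple, and $X_i$ is unimodal. Write $\iota_i:=\iota_{X_i}$.

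Use the representation $X_i=c_0+c_1\cos\kappa$ and the identity $|\cos u-\cos v|=2|\sin\frac{u-v}2\sin\frac{u+v}2|$. If $|X_i(\psi)-X_i(\varphi)|\le2r$, then $\psi$ is within $C\sqrt r$ of $\varphi$ or of $\iota_i(\varphi)$. Therefore $Z$ is covered by $2k$ intervals of length $C\sqrt r$, and $\mathcal{N}$ maps an interval of length $\ell$ into $k+1$ intervals of length $C(\ell+\sqrt r)$. The sets in Lemma \ref{lem:ladder} thus have measure at most $C^{L+1}\sqrt r$. For $L=\lfloor c\log(1/r)\rfloor$ with $c$ small, this is at most $r^{1/4}\le1/L$ for small $r$, and the lemma applies.

(b) The map $G:=\iota_1\circ\iota_2$ is an irrational rotation. Suppose that $|\iota_3'|\equiv1$. Then $\iota_3$ is a reflection about some $b$, so $X_3(b+t)$ is even in $t$. The odd and even parts of \eqref{eq:scalar} read
\begin{align*}
\omega X_3'(b+t)&=-a\sin b\sin t,\\
F_3(X_3(b+t))&=-a\cos b\cos t.
\end{align*}
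Hence $X_3(b+t)$ is a nonconstant affine function of $\cos t$, and $F_3$ is affine on $\mathcal{X}_3$, contrary to the hypothesis.

Since $|\iota_3'|$ has mean $1$, it follows that $|\iota_3'|\le\gamma<1$ on a closed interval $I$ with some center $\varphi^0$ and radius $\ell>0$. Choose $m$ such that $G^m(\iota_3(\varphi^0))$ is within $(1-\gamma)\ell$ of $\varphi^0$. Then $G^m\circ\iota_3$ is a contraction of $I$ into itself. Every phase enters $I$ after boundedly many applications of $G$, and $O(\log(1/\delta))$ applications of the contraction bring it within $\delta$ of the fixed point. Lemma \ref{lem:chain} completes the proof.
\end{proof}

An admissible third agent in (b) is $\dot x=-x^3+u+d$ with running cost $x^2+2x^4+u^2$, for which $V=x^2$ and $F=-x-x^3$.

\section{Example}\label{sec:ex}

Theorems \ref{thm:sharp} and \ref{thm:log} describe the best groups in the critical case. Other groups can fail completely, through the resonance that also causes nonuniqueness in \cite{John}.

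Take two scalar integrators with gains $\lambda_1=2-\sqrt3$ and $\lambda_2=2+\sqrt3$, and let $d=\cos t$. With $b_i:=(1+\lambda_i^2)^{-1/2}$, the steady states are
\[
x_1=b_1\cos(t-\tfrac{5\pi}{12}),\qquad x_2=b_2\cos(t-\tfrac{\pi}{12}).
\]
The polynomial $T(y):=4y^3-3y$ satisfies
\[
-T(x_1/b_1)=T(x_2/b_2)=\cos(3t-\tfrac\pi4).
\]
Let $h_i(x):=(-1)^i\varepsilon T(x/b_i)$, cut off outside a small neighborhood of $[-b_i,b_i]$. By Lemma \ref{lem:red}(b), for small $\varepsilon$ the same data are generated by optimal agents with drifts $h_i$ and state penalties $\lambda_i^2x^2-2\lambda_ixh_i(x)$, under the common disturbance $\cos t-\varepsilon\cos(3t-\pi/4)$. The rewards are therefore unidentifiable with $\delta=0$, even if the learner knows that the drifts are cubic on the visited states and that the only possible frequencies are $1$ and $3$. Calibrating either agent removes the ambiguity.

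\section{Conclusion}\label{sec:con}

For typical fully actuated groups of at least $2\nu$ agents in steady state, the accuracy of a calibrated observer is recovered without calibration exactly when $2\nu>n$ if the exosystem is known, and exactly when $\nu>n$ if harmonics are unknown. At $\nu=n$ with unknown harmonics, the smallest loss among groups with nondegenerate analytic steady states is a factor of order $\log\log(1/\delta)$.

The exact error of a typical group at $\nu=n$, and the least number of agents needed above the thresholds, are not determined here. Other topics for future work are the use of transients or probing signals, and recursive update laws that attain the upper bounds.

\end{document}
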